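\documentclass{article}
\usepackage{fullpage}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{\textbf{The Price of Unknown Anisotropic Smoothness:\\
The Optimal Exponent on General Convex Sets Is $4/3$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
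Adaptive gradient methods exploit a vector $L$ of coordinate-wise smoothness constants without being told its value. Their convex guarantees involve $\|L\|_1D_\infty^2$ or $\|L\|_\infty D_2^2$, where $D_\infty$ and $D_2$ are diameters of a known set containing a minimizer. These constants fit a cube and a ball. On other sets both can far exceed the squared $L$-weighted diameter $D_L^2$, and a method that knows $L$ converges at the rate $D_L^2/T^2$. In this work, we show that the best rate with unknown $L$ is $D_L^2/T^{4/3}$, up to one logarithm. The lower bound holds for all randomized algorithms with exact gradients, in dimension polynomial in $T$. The matching algorithm is dimension-free and works on every compact convex set. It also adapts to unknown anisotropic noise, attaining the variance term of the best diagonal preconditioner up to logarithmic factors. It has to leave the set: for methods that stay inside, we prove that the optimal rate is $D_L^2/T$.
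\end{abstract}

\section{Introduction}

Consider the convex stochastic optimization problem
\begin{align}\label{eq:problem}
\min_{w\in\RR^d} f(w)\triangleq\EE_\xi[f(w;\xi)],
\end{align}
where a known convex set $\cW$ contains a minimizer. Suppose that coordinate $j$ has smoothness constant $L_j$ and noise level $\sigma_j$. \citet[Theorem 4.1]{liu2024} proved that $T$ iterations of AdaGrad \citep{duchi2011,mcmahan2010} with batch size $M$ give the first error bound below. They compared it with the second, which holds for SGD and AdaGrad-Norm:
\begin{align}\label{eq:old}
\cO\left(\frac{\|L\|_1D_\infty^2}{T}+\frac{D_\infty\|\sigma\|_1}{\sqrt{MT}}\right),
\qquad
\cO\left(\frac{\|L\|_\infty D_2^2}{T}+\frac{D_2\|\sigma\|_2}{\sqrt{MT}}\right).
\end{align}
Here $D_p$ is the $\ell_p$ diameter of $\cW$. The first term of each bound, called the bias term, limits how large a batch is useful. AdaGrad needs to know neither $L$ nor $\sigma$.

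There are two ways to improve the bias term. One is to improve its \emph{exponent}: momentum replaces $1/T$ by $1/T^2$ \citep{ene2021,kovalev2025}. The other is to improve its \emph{constant}. Both constants in \eqref{eq:old} are upper bounds on
\begin{align}\label{eq:DL}
D_L^2\triangleq\max_{w,w'\in\cW}\sum_{j=1}^dL_j(w_j-w'_j)^2 .
\end{align}
The first is exact on a cube and the second on a ball, but on a spectral-norm ball both can be too large by a factor of order $\sqrt d$ (Appendix~\ref{app:example}). With exact gradients, the Frank--Wolfe method attains $D_L^2/T$ without knowing $L$ \citep{jaggi2013}. A method that knows $L$ gets both improvements, by running Nesterov's method in the $L$-weighted norm. This leads to our question: \textit{Can an adaptive method have both the right constant and acceleration, and if not, what is the best exponent?}

The answer is neither $1$ nor $2$. Our contributions are the following.
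\begin{enumerate}
\item We construct sets of dimension $\cO(T^6)$ on which every randomized algorithm that does not know $L$ has error $\Omega(D_L^2/T^{4/3})$, even with exact values and gradients anywhere in $\RR^d$.
\item We give an algorithm that knows only $\cW$ and has bias term $\cO(D_L^2\log T/T^{4/3})$ on every compact convex set. Up to logarithms in $T$, its bound is at least as good as both bounds in \eqref{eq:old}, in both terms.
\item We show that every method whose queries and output lie in $\cW$ has worst-case error $\Omega(D_L^2/T)$.
\end{enumerate}

\section{Related Work}

\paragraph{Adaptive methods under anisotropic assumptions.}
\citet{liu2024} and \citet{jiang2024} analyzed AdaGrad under coordinate-wise smoothness and noise. Accelerated adaptive methods are known with scalar step sizes \citep{levy2018,kavis2019,joulani2020} and with diagonal ones \citep{ene2021,kovalev2025}. \citet{xie2025} obtain acceleration for families of preconditioners that come from a matrix algebra. These are the closest upper bounds to ours. Each measures $\cW$ in one norm attached to the family, such as $\ell_\infty$ for diagonal matrices. Our lower bound shows that their $T^{-2}$ rate does not extend to the constant \eqref{eq:DL}.

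\paragraph{The geometry of the search set.}
\citet{mcmahan2010} introduced the goal of competing with the best preconditioner for a given set, in online learning. They obtain constant ratios on boxes and ellipsoids. On general sets their guarantees depend on how well such shapes approximate the set. \citet{cheng2019} showed that diagonal preconditioning is minimax optimal for nonsmooth problems on orthosymmetric quadratically convex sets, when the gradient geometry is known. Our first hard set is of this kind.

\paragraph{Unknown problem parameters.}
\citet{kunstner2023} search for per-coordinate step sizes in strongly convex problems, with a loss polynomial in $d$. Strongly convex problems with an unknown diagonal metric also appear in \citet{tyurin2026}. \citet{carmon2024} quantify the price of unknown scalar parameters in nonsmooth stochastic optimization. In our setting the set is known, and a whole vector of curvatures is not.

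\paragraph{Lower bounds for smooth convex optimization.}
The rate $T^{-2}$ is optimal in Euclidean geometry \citep{nemirovski1983}. It can fail under non-Euclidean smoothness \citep{guzman2015,aguirre2026}. Every function in our constructions is smooth in a weighted Euclidean norm, and admits the rate $D_L^2/T^2$ once the weights are revealed. The loss is therefore caused by adaptation alone.

\section{Preliminaries}

\subsection{Notations}
Products, quotients, inequalities and scalar functions of vectors are coordinate-wise. For a positive vector $h$, we write $\|w\|_h^2=\sum_jh_jw_j^2$. For $h\ge0$, the weighted relative entropy is
\[
\KL_h(u,p)=\sum_jh_j\big(u_j\log(u_j/p_j)-u_j+p_j\big).
\]
Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Problem Settings and Assumptions}
We use the assumptions of the convex analysis of \citet{liu2024}.

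\begin{assumption}[Convexity]\label{asm:convex}
The function $f$ is convex, and a compact convex set $\cW$ contains a minimizer $w_*$ of $f$ over $\RR^d$.
\end{assumption}

\begin{assumption}[Anisotropic smoothness]\label{asm:smooth}
For a positive vector $L$ and all $w,w'\in\RR^d$,
$\|\nabla f(w)-\nabla f(w')\|_{L^{-1}}\le\|w-w'\|_L$.
\end{assumption}

\begin{assumption}[Anisotropic noise]\label{asm:noise}
Samples $\xi$ are independent and $\nabla f(w;\xi)$ is unbiased. For a positive vector $\sigma$, its $j$-th coordinate has variance at most $\sigma_j^2$ at every $w$.
\end{assumption}

An \emph{algorithm} knows $\cW$, $T$ and $M$, but not $L$ or $\sigma$. In each of $T$ iterations it chooses a point of $\RR^d$ and receives the average of $M$ stochastic gradients there. It then outputs a point $\hat w\in\RR^d$. It may be randomized, and we count only iterations, not computation. We call it \emph{projected} if all its queries and its output lie in $\cW$. In the lower bounds, each query returns the exact value and gradient, so those bounds apply for every $M$ and $\sigma$.

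To describe the variance term, define
\begin{align*}
\cQ&=\Big\{r\ge0:\ r^2\le q\text{ for some }q\in\operatorname{conv}\{(w-w')^2:w,w'\in\cW\}\Big\},
&S(u)&=\max_{r\in\cQ}\ip{|u|}{r}.
\end{align*}
For the upper bound we translate so that $0\in\cW$, and we fix and delete any coordinate that is constant on $\cW$. Lemma~\ref{lem:geometry} shows that
\begin{align}\label{eq:S}
S(\sigma)=\min_{\Lambda>0}D_\Lambda\|\sigma\|_{\Lambda^{-1}}\le\min\{D_\infty\|\sigma\|_1,\ D_2\|\sigma\|_2\},
\end{align}
with $D_\Lambda$ defined as in \eqref{eq:DL}. Thus $S(\sigma)$ is the variance constant of SGD with the best diagonal preconditioner. If $L$ and $\sigma$ are known, the method of \citet{lan2012} in a suitable diagonal norm has error $\cO(D_L^2/T^2+S(\sigma)/\sqrt{MT})$.

\section{Optimal Rates with Unknown Anisotropic Smoothness}

\subsection{Lower Bound}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
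For every $T\ge1$ there are $d\le CT^6$ and a set $\cW\subset\RR^d$, a finite intersection of centered axis-aligned ellipsoids, with the following property. For every algorithm making $T$ exact queries, there are $f$ and $L$ satisfying Assumptions~\ref{asm:convex} and~\ref{asm:smooth} with $D_L\le1$ such that, with probability at least $0.9$,
\[
f(\hat w)-f(w_*)\ge c\,T^{-4/3}.
\]
\end{theorem}

Scaling $f$ gives the bound $\Omega(D_L^2/T^{4/3})$. We explain the exponent in the scaling where the error is constant. The hard function has $K$ levels that must be passed in order. Each level has $R$ variables. Some are \emph{stiff}: they have curvature of order $KR$ and vanish at $w_*$. Identifying them takes $\Omega(R)$ queries per level, so the algorithm needs $T\asymp KR$ queries.

The total stiff curvature is of order $K^2R^2$, and a cube would be charged for all of it. We instead let the location of each level depend on the stiff sets of all earlier levels. Two instances then conflict essentially in one level only, the first where they differ. A single set contains all the minimizers and has
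\[
D_L^2=\cO(K^2+KR^2).
\]
The choice $K=R^2$ gives $D_L^2=\cO(T^{4/3})$. The proof is in Appendix~\ref{app:lower}.

\subsection{Upper Bound}

Algorithm~\ref{alg:main} runs $K$ epochs of about $R$ steps each. Within an epoch, it runs an accelerated coordinate-wise adaptive method on a box with center $y_k$ and radii $r_k\in32\cQ$. Such a box has $L$-weighted diameter $\cO(D_L)$, whatever $L$ is. Between epochs, a multiplicative update learns which box to use.

\begin{algorithm}[t]
\caption{Accelerated adaptive method with learned boxes}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cW$, integers $K\ge2$ and $R\ge1$, $\epsilon>0$, batch size $M$
\STATE Let $\alpha_s=\frac{2s}{R(R+1)}$,\quad $a_s=\frac{s(s+1)}{R(R+1)}$,\quad $A_k=\frac{k(k+1)}2$
\STATE Initialize $x_0=p_1^+=p_1^-=0$ and $h_0=\epsilon\mathbf 1$
\FOR{$k=1$ \textbf{to} $K$}
\STATE $y_k=p_k^+-p_k^-$,\quad $r_k=16(p_k^++p_k^-)$
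\STATE $v_0=y_k$,\quad $\Theta_0=b_0=0$,\quad call \textsc{Query}$(0)$
\FOR{$s=1$ \textbf{to} $R$}
\STATE $c_s=a_sh_{k-1}+b_{s-1}$,\quad $m_s=\Theta_{s-1}+\alpha_sg_{s-1}$,\quad $\zeta_s=m_s/\sqrt{c_s^2+m_s^2}$
\STATE $z_s=y_k-r_k\zeta_s$,\quad $v_s=(a_{s-1}v_{s-1}+\alpha_sz_s)/a_s$,\quad call \textsc{Query}$(s)$
\STATE $e_s=\alpha_s(g_s-g_{s-1})$,\quad $\Theta_s=\Theta_{s-1}+\alpha_sg_s$,\quad $b_s=b_{s-1}+\min\{2|e_s|,\ e_s^2/(2c_s)\}$
\ENDFOR
\STATE $x_k=w_R$,\quad $G_k=\Theta_R$,\quad
$\nu_k=\sqrt{R^{-2}\sum_{s=0}^R(g_s-g_s')^2+\big(\sum_{s=1}^R\alpha_s(g_s-g_s')\big)^2}$
\STATE $h_k=\max\big\{\sqrt{h_{k-1}^2+\nu_k^2},\ |G_k|\big\}$,\quad $\rho_k\in\arg\max_{r\in\cQ}\ip{h_k}{r}$
\STATE $p_{k+1}^\pm=\arg\min_{p\in\cQ}\KL_{h_k}\Big(p,\ (p_k^\pm+\rho_k/K^2)\exp\big(\mp G_k/h_k+G_k^2/h_k^2\big)\Big)$
\ENDFOR
\STATE \textbf{Output:} $\hat w=x_K$
\end{algorithmic}
\smallskip
\textsc{Query}$(s)$: set $w_s=(A_{k-1}x_{k-1}+kv_s)/A_k$. Draw two independent mini-batch gradients at $w_s$, and multiply them by $k$ to obtain $g_s$ and $g'_s$. This counts as two iterations.
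\end{algorithm}

\begin{theorem}[Convergence on every convex set]\label{thm:upper}
Under Assumptions~\ref{asm:convex}, \ref{asm:smooth} and~\ref{asm:noise}, let $T\ge8$, $R=\lceil T^{1/3}/\log T\rceil$ and $K=\lfloor T/(2R+2)\rfloor$. Then Algorithm~\ref{alg:main} uses at most $T$ iterations, and
\[
\EE[f(\hat w)-f(w_*)]
=\cO\left(\frac{D_L^2\log T}{T^{4/3}}+\frac{S(\sigma)\log^{3/2}T}{\sqrt{MT}}\right)
+\cO\left(\frac{\epsilon\,dD_\infty}{T^{4/3}}\right),
\]
where $\cO(\cdot)$ hides only absolute constants.
\end{theorem}

The parameter $\epsilon$ prevents division by zero. It can be arbitrarily small, since no factor $\log(1/\epsilon)$ appears. Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the optimal bias term up to a factor $\log T$. The proof is in Appendix~\ref{app:upper}, and Table~\ref{tab:rates} compares the rates.

Optimality here is in the worst case over sets. On a cube or a ball, the known accelerated methods attain $D_L^2/T^2$ and have the better bound. Algorithm~\ref{alg:main} also solves three convex programs over $\cQ$ per epoch. They use no gradients, but need not be cheap for an arbitrary $\cW$.

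\begin{table}[t]
\caption{Convex rates, omitting logarithmic factors. Lower bounds are worst-case over $\cW$. The first four rows are earlier results, and the upper bound in the last row is that of Frank--Wolfe with exact gradients.}
\label{tab:rates}
\centering\small
\medskip
\begin{tabular}{lcc}
\toprule
Algorithms & Bias term & Variance term $\times\sqrt{MT}$\\
\midrule
AdaGrad-Norm & $\|L\|_\infty D_2^2/T$ & $D_2\|\sigma\|_2$\\
AdaGrad & $\|L\|_1D_\infty^2/T$ & $D_\infty\|\sigma\|_1$\\
Accelerated AdaGrad & $\|L\|_1D_\infty^2/T^2$ & $D_\infty\|\sigma\|_1$\\
$L$ and $\sigma$ known & $\Theta(D_L^2/T^2)$ & $S(\sigma)$\\
\midrule
$L$ and $\sigma$ unknown (Theorems~\ref{thm:lower} and~\ref{thm:upper}) & $\Theta(D_L^2/T^{4/3})$ & $S(\sigma)$\\
$L$ unknown, projected (Theorem~\ref{thm:projected}) & $\Theta(D_L^2/T)$ & --\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Large batches]
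Fix the sample budget $N=MT$, and regard $D_L$ and $S(\sigma)$ as constants. Up to logarithms, Algorithm~\ref{alg:main} keeps the error $N^{-1/2}$ for all $M\le N^{5/8}$. By Theorem~\ref{thm:lower}, no algorithm guarantees this on all sets with a larger power of $N$. The corresponding threshold is $N^{1/2}$ for the bounds \eqref{eq:old}, and $N^{3/4}$ when the parameters are known.
\end{remark}

\section{Projected Methods with Unknown Anisotropic Smoothness}

The convex version of AdaGrad in \citet{liu2024} projects onto $\cW$. Algorithm~\ref{alg:main} does not, which is allowed because problem~\eqref{eq:problem} is unconstrained. The next theorem shows that this freedom is needed.

\begin{theorem}[Lower bound for projected algorithms]\label{thm:projected}
For every $T\ge1$ there are $d\le CT^7$ and a polytope $\cW\subset\RR^d$ with the following property. For every projected algorithm making $T$ exact queries, there are $f$ and $L$ satisfying Assumptions~\ref{asm:convex} and~\ref{asm:smooth} with $D_L\le1$ such that, with probability at least $0.9$,
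\[
f(\hat w)-f(w_*)\ge\frac1{44(T+1)}.
\]
\end{theorem}

\textbf{Comparison with Frank--Wolfe. }
With exact gradients, Frank--Wolfe is projected and has error at most $2D_L^2/(T+2)$ \citep{jaggi2013}. It is therefore optimal up to a constant among projected methods, including those with arbitrary projections and unlimited memory.

\textbf{Comparison with AdaGrad. }
A projected method can improve the exponent in \eqref{eq:old} to $2$, or the constant to $D_L^2$. If it has the constant $D_L^2$ on all sets, it cannot improve the exponent at all. Since both of our hard sets have dimension polynomial in $T$, allowing factors polylogarithmic in $d$ changes neither optimal exponent.

\begin{remark}[Technical Contribution]
The lower bounds use the shifted-maximum construction of \citet{nemirovski1983}, smoothing as in \citet{guzman2015}, and random hiding with a norm term for large queries as in \citet{woodworth2017,diakonikolas2020}. The nearly disjoint sets are the polynomial designs of \citet{nisan1994}. What is new is to index these sets by the history of stiff coordinates, so that one small set serves all instances.

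The algorithm uses contracted subproblems \citep{doikov2020}, optimism with iterate averaging \citep{rakhlin2013,cutkosky2019,joulani2020}, and the step-size rule of \citet{derooij2014}. Its outer update is a signed exponentiated gradient step \citep{kivinen1997} with weighted entropy \citep{bubeck2019} and a second-order term in the exponent \citep[cf.][]{chen2021}. What is new is the coupling. Progress made inside a box pays for the cost of changing boxes. This lets the second-order term enter as a bonus rather than a penalty, and leaves a regret that depends only on gradient variation.
\end{remark}

\section{Conclusion}
We determined how far the convex guarantee of \citet{liu2024} can be improved when the search set is measured by its $L$-weighted diameter. The optimal exponent is $2$ when $L$ is known, $4/3$ when it is unknown, and $1$ when the method must also stay in the set. Unknown noise levels cost at most logarithmic factors. We leave open whether these logarithms and the one in the bias term are necessary, and how small the dimension of the hard sets can be.

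\begin{thebibliography}{99}\small
\bibitem[Aguirre and Ostrovskii(2026)]{aguirre2026} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem[Bubeck et~al.(2019)]{bubeck2019} S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. \emph{JMLR}, 20, 2019.
\bibitem[Carmon and Hinder(2024)]{carmon2024} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. In \emph{COLT}, 2024.
\bibitem[Chen et~al.(2021)]{chen2021} L.~Chen, H.~Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.
\bibitem[Cheng et~al.(2019)]{cheng2019} C.~Cheng, D.~Levy, and J.~C. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455, 2019.
\bibitem[Cutkosky(2019)]{cutkosky2019} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
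\bibitem[de~Rooij et~al.(2014)]{derooij2014} S.~de~Rooij, T.~van Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.
\bibitem[Diakonikolas and Guzm\'an(2020)]{diakonikolas2020} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 21, 2020.
\bibitem[Doikov and Nesterov(2020)]{doikov2020} N.~Doikov and Y.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM Journal on Optimization}, 30, 2020.
\bibitem[Duchi et~al.(2011)]{duchi2011} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem[Ene et~al.(2021)]{ene2021} A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. In \emph{AAAI}, 2021.
\bibitem[Guzm\'an and Nemirovski(2015)]{guzman2015} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.
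\bibitem[Jaggi(2013)]{jaggi2013} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem[Jiang et~al.(2024)]{jiang2024} R.~Jiang, D.~Maladkar, and A.~Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.
\bibitem[Joulani et~al.(2020)]{joulani2020} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In \emph{ICML}, 2020.
\bibitem[Kavis et~al.(2019)]{kavis2019} A.~Kavis, K.~Y. Levy, F.~Bach, and V.~Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. In \emph{NeurIPS}, 2019.
\bibitem[Kivinen and Warmuth(1997)]{kivinen1997} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132, 1997.
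\bibitem[Kovalev(2025)]{kovalev2025} D.~Kovalev. SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803, 2025.
\bibitem[Kunstner et~al.(2023)]{kunstner2023} F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In \emph{NeurIPS}, 2023.
\bibitem[Lan(2012)]{lan2012} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem[Levy et~al.(2018)]{levy2018} K.~Y. Levy, A.~Yurtsever, and V.~Cevher. Online adaptive methods, universality and acceleration. In \emph{NeurIPS}, 2018.
\bibitem[Liu et~al.(2024)]{liu2024} Y.~Liu, R.~Pan, and T.~Zhang. AdaGrad under anisotropic smoothness. arXiv:2406.15244, 2024.
\bibitem[McMahan and Streeter(2010)]{mcmahan2010} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.
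\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2018)]{nesterov2018} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Nisan and Wigderson(1994)]{nisan1994} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49, 1994.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.
\bibitem[Tyurin et~al.(2026)]{tyurin2026} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem[Woodworth and Srebro(2017)]{woodworth2017} B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem[Xie et~al.(2025)]{xie2025} S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
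\end{thebibliography}

\appendix

\section{An Example}\label{app:example}
Let $\cW$ be the set of $m\times m$ matrices of spectral norm at most $1$, so $d=m^2$, $D_\infty=2$ and $D_2=2\sqrt m$. On one row and one column, unknown to the algorithm, let $L_{ij}=1$ and $\sigma_{ij}=m^{-1/2}$. Elsewhere let $L_{ij}=1/m$ and $\sigma_{ij}=m^{-3/2}$.

Every row and column of a difference of two points of $\cW$ has Euclidean norm at most $2$. Hence $D_L^2\le4+4+D_2^2/m=12$. Also $\|\sigma\|^2_{L^{-1}}\le3$, so $S(\sigma)\le6$ by \eqref{eq:S}. In contrast, both bias constants in \eqref{eq:old} are at least $4\sqrt d$, and both variance constants are at least $2d^{1/4}$.

\section{Proof Preliminaries}

\paragraph{Notations.}
Let $B(u,w)=f(u)-f(w)-\ip{\nabla f(w)}{u-w}$. For differentiable convex $f$, Assumption~\ref{asm:smooth} is equivalent to $B(u,w)\le\frac12\|u-w\|_L^2$ for all $u,w$, and it implies
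\begin{align}\label{eq:coco}
B(u,w)\ge\tfrac12\|\nabla f(u)-\nabla f(w)\|_{L^{-1}}^2
\end{align}
\citep[Theorem 2.1.5]{nesterov2018}. Symbols introduced in Appendices~\ref{app:lower} and~\ref{app:projected} are local to them.

\begin{lemma}[Properties of $\cQ$]\label{lem:geometry}
Suppose that $0\in\cW$ and that no coordinate is constant on $\cW$.
\begin{enumerate}
\item[(i)] The set $\cQ$ is compact and convex. It contains a positive vector and every $r$ with $0\le r\le|w_*|$. For every $\Lambda>0$, we have $\max_{r\in\cQ}\|r\|_\Lambda=D_\Lambda$. The function $S$ is a norm, nondecreasing in $|u|$, and $S(u)\le D_\Lambda\|u\|_{\Lambda^{-1}}$.
\item[(ii)] If $h>0$ and $\rho$ maximizes $\ip h\cdot$ on $\cQ$, then $\rho>0$ and $\sum_jh_jr_j^2/\rho_j\le S(h)$ for all $r\in\cQ$.
\item[(iii)] If $h>0$ and a random vector $X$ satisfies $\EE X^2\le h^2$, then $\EE S(X)\le S(h)$.
\end{enumerate}
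Moreover, \eqref{eq:S} holds.
\end{lemma}
\begin{proof}
For $\rho,r\in\cQ$ and $t\in[0,1]$, the vector $r_t=\sqrt{(1-t)\rho^2+tr^2}$ is in $\cQ$ and dominates $(1-t)\rho+tr$. This gives convexity. The rest of (i) follows from the definition and Cauchy--Schwarz.

For (ii), the function $t\mapsto\ip h{r_t}$ is maximal at $t=0$. If some $\rho_j$ were zero, a positive $r$ would give right derivative $+\infty$ there. So $\rho>0$, and the derivative is $\sum_jh_j(r_j^2-\rho_j^2)/(2\rho_j)\le0$.

Thus $\Lambda=h/\rho$ has $D_\Lambda^2\le S(h)$ and $\|h\|_{\Lambda^{-1}}^2=S(h)$. Part (i) and Jensen's inequality give (iii). Taking $h=\sigma$ gives the equality in \eqref{eq:S}, and the choices $\Lambda=\sigma$ and $\Lambda=\mathbf 1$ give the inequality.
\end{proof}

For $\mu>0$, define $\smax_\mu(a)=\max_p\{\ip pa-\frac\mu2\|p\|_2^2\}$, where $p$ ranges over probability vectors.

\begin{lemma}[Smoothed maximum]\label{lem:smax}
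The function $\smax_\mu$ is convex. Its gradient is a probability vector and is $1/\mu$-Lipschitz in $\ell_2$. We have $\max a-\mu/2\le\smax_\mu(a)\le\max a$. Entries with $a_i<\max a-\mu$ can be deleted without changing the function near $a$.
\end{lemma}
\begin{proof}
The function is the conjugate of a $\mu$-strongly convex function on the simplex, and its gradient is the maximizer $p$. The two bounds follow from $0\le\|p\|_2\le1$. The maximizer has the form $p_i=(a_i-\lambda)_+/\mu$. Since $p_i\le1$, we have $\lambda\ge\max a-\mu$, which gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first define the instances and show that one set $\cW$ serves all of them. We then answer the queries with a simulator that reads only part of a random instance, and show that its answers are correct with high probability.

\paragraph{Construction.}
Set
\[
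R=\max\big\{4000,\lceil(4000(T+1))^{1/3}\rceil\big\},\quad K=R^2,\quad\delta=\frac1{100K},\quad\mu=\frac\delta R,\quad n=K^2R.
\]
Let $q$ be a prime in $[10^5R^{10},2\cdot10^5R^{10}]$, and view $[n]$ as a subset of the field $\FF_q$. Coordinates are indexed by $[K]\times[R]\times[n]\times\FF_q$, so $d=\cO(R^{18})=\cO(T^6)$.

Each \emph{level} $k\in[K]$ has a grid of \emph{cells} $(j,m)\in[R]^2$, where $j$ is the \emph{column}. An instance $\theta$ specifies, for each level, a set of \emph{marked} cells and a \emph{shift} $b_k\in\FF_q$. Let $J_k$ be the set of columns of level $k$ that contain a mark. These are the stiff variables. For $j\in J_k$, let $m_{k,j}$ be the smallest $m$ for which $(j,m)$ is marked. Call $\theta$ \emph{good} if $|J_k|\le R/2$ for all $k$. Define
\[
\pi_k(s)=b_k+\sum_{i<k}\sum_{j\in J_i}s^{(i-1)R+j},\qquad
I_{k,j}=\{(k,j,s,\pi_k(s)):s\in[n]\},\qquad
u_{k,j}(w)=\frac1n\sum_{i\in I_{k,j}}w_i .
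\]
The polynomial $\pi_k$ has degree at most $KR$, and its nonconstant coefficients encode $J_1,\dots,J_{k-1}$. Write $u_k(w)=(u_{k,j}(w))_{j\in[R]}$ and $\kappa(w)=\|w\|_2/\sqrt{nKR}$. For $u\in\RR^R$ and $w\in\RR^d$, let
\begin{align*}
\phi_k(u)&=-\frac1R\sum_{j=1}^Ru_j+\frac14\sqrt{\delta^2+\|u\|_2^2/R}
+\smax_\mu\big(0,\ (u_j-\mu m_{k,j})_{j\in J_k}\big),\\
f_\theta(w)&=\smax_\delta\Big(-\tfrac18,\ \ \sqrt{1+\kappa(w)^2}-2,\ \ \big(\phi_k(u_k(w))-5k\delta\big)_{k\in[K]}\Big).
\end{align*}
Let $I$ be the union of all the sets $I_{k,j}$, and let $I^{\rm st}$ be the union of those with $j\in J_k$. In terms of indicator vectors, define
\[
w_\theta=\mathbf 1_{I\setminus I^{\rm st}},\qquad
L_\theta=\frac1{n\delta}\left(\frac2{KR}\mathbf 1+\frac4R\mathbf 1_I+3R\,\mathbf 1_{I^{\rm st}}\right).
\]

\begin{lemma}[Smoothness and minimizer]\label{lem:valid}
Each $f_\theta$ is convex and satisfies Assumption~\ref{asm:smooth} with $L=L_\theta$. If $\theta$ is good, then $w_\theta$ is a global minimizer and $f_\theta(w_\theta)=-1/8-\delta/2$.
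\end{lemma}
\begin{proof}
The outer function is convex and nondecreasing, and its arguments are convex and differentiable. So $f_\theta$ is convex and differentiable.

Consider a displacement $z$. For each argument of the outer function, let $B_i$ be its Bregman divergence between $w+z$ and $w$, and let $\Delta_i$ be its increment. Lemma~\ref{lem:smax} gives
\[
2B(w+z,w)\le\sum_i\big(2B_i+\Delta_i^2/\delta\big).
\]
For the second argument, both $2B_i$ and $\Delta_i^2$ are at most $\kappa(z)^2$. For level $k$, put $v=u_k(z)$ and let $v_J$ be its restriction to $J_k$. Then
\[
2B_i\le\frac{\|v\|_2^2}{4\delta R}+\frac R\delta\|v_J\|_2^2,\qquad
\Delta_i^2\le\left(\frac{5\|v\|_2}{4\sqrt R}+\|v_J\|_2\right)^2\le\frac{25\|v\|_2^2}{8R}+2\|v_J\|_2^2 .
\]
This level contributes at most $\delta^{-1}(4\|v\|_2^2/R+3R\|v_J\|_2^2)$. Since $u_{k,j}(z)^2\le n^{-1}\sum_{i\in I_{k,j}}z_i^2$ and the sets $I_{k,j}$ are disjoint, we obtain $2B(w+z,w)\le\|z\|_{L_\theta}^2$.

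The vector $u_k(w_\theta)$ is the indicator of the complement of $J_k$. For good $\theta$, this gives $\phi_k(u_k(w_\theta))\le-\frac12+\frac14\sqrt{1+\delta^2}\le-\frac15$. Also $\kappa(w_\theta)\le1$. So every argument other than the first is below $-1/8-\delta$. By Lemma~\ref{lem:smax}, $f_\theta$ equals $-1/8-\delta/2$ near $w_\theta$.
\end{proof}

\begin{lemma}[One set for all instances]\label{lem:cross}
For any two instances $\theta,\theta'$, we have $\|w_{\theta'}\|_{L_\theta}^2\le1200K^2$.
\end{lemma}
\begin{proof}
We count the coordinates of $I^{\rm st}$ at which $w_{\theta'}$ is nonzero. Levels with $J_k=J'_k$ contribute none. Let $k_0$ be the first level with $J_{k_0}\ne J'_{k_0}$, if there is one. It contributes at most $nR$. For $k>k_0$, the polynomial $\pi_k-\pi'_k$ is nonzero, so $|I_{k,j}\cap I'_{k,j}|\le KR$. These levels contribute at most $(KR)^2=nR$ in total. As $w_{\theta'}$ has at most $nKR$ nonzero entries,
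\[
\|w_{\theta'}\|_{L_\theta}^2\le\frac{2+4K+6R^2}\delta\le\frac{12K}\delta=1200K^2.\qedhere
\]
\end{proof}

We take
\[
\cW=\{w:\|w\|_{L_\theta}^2\le1200K^2\text{ for all }\theta\}.
\]
It contains every $w_\theta$, and $D_{L_\theta}^2\le4800R^4$ for every $\theta$.

\paragraph{The simulator.}
Mark each cell independently with probability $1/(8R)$, and draw the shifts independently and uniformly. Fix the internal randomness of the algorithm, and treat its output as query $T+1$. Let $f_\theta^{(k)}$ be $f_\theta$ with the arguments of levels above $k$ deleted.

The simulator keeps a current level $k$, initially $1$, and has read the shifts $b_1,\dots,b_k$. It \emph{opens} a cell by reading whether it is marked. On a query $w$, it assigns the value $u_{k,j}(w)-\mu m$ to each cell $(j,m)$ of level $k$, and performs the following \emph{scan}.
\begin{enumerate}
\item Visit the cells of positive value in decreasing order, with a fixed rule for ties, opening those not yet open. Stop at the first marked cell. Let $\lambda$ be its value, or let $\lambda=0$ if there is none.
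\item Open all cells with value in $[\lambda-\mu,\lambda]$.
\item If at most $R^2/16$ cells of level $k$ are open, answer with the value and gradient of $f_\theta^{(k)}$ at $w$. Otherwise, \emph{abort} if $k=K$. If $k<K$, open the whole level, increase $k$ by one, and scan again for the same query.
\end{enumerate}
After step 2, every cell with value at least $\lambda-\mu$ is open, and $\lambda$ is the largest argument of the smoothed maximum in $\phi_k$. All earlier levels are fully open. By Lemma~\ref{lem:smax}, the answer depends only on data that have been read. Consequently, given the history of the simulation, the unread marks and shifts remain independent with their original distributions.

Call a query $w$ that is answered at level $k$ \emph{regular} if $\|u_i(w)\|_\infty\le\delta\kappa(w)/20$ for all $i>k$.

\begin{lemma}[Correct answers and large error]\label{lem:answers}
If $w$ is answered at level $k$, then $\phi_k(u_k(w))\ge-2\delta$. If $w$ is also regular, then $f_\theta=f_\theta^{(k)}$ near $w$.
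\end{lemma}
\begin{proof}
Put $u=u_k(w)$. Since $\mu m\le\delta$, any column with $u_j>\lambda+\delta$ is fully open. There are at most $R/16$ such columns. Applying Cauchy--Schwarz to them gives
\[
\frac1R\sum_ju_j\le\lambda+\delta+\frac{\|u\|_2}{4\sqrt R}.
\]
The smoothed maximum in $\phi_k$ is at least $\lambda-\mu/2$. Hence $\phi_k(u)\ge-\delta-\mu/2\ge-2\delta$.

Let $w$ be regular and $i>k$. Then
\[
\phi_i(u_i(w))\le\tfrac\delta4+\tfrac94\|u_i(w)\|_\infty\le\tfrac\delta4+\tfrac\delta8\kappa(w).
\]
If $\kappa(w)\le4$, the argument of level $i$ is at most $-4\delta-5k\delta$, whereas that of level $k$ is at least $-2\delta-5k\delta$. If $\kappa(w)>4$, the second argument of $f_\theta$ is at least $\kappa(w)/2$, which exceeds that of level $i$ by more than $\delta$. In both cases Lemma~\ref{lem:smax} deletes level $i$.
\end{proof}

\begin{lemma}[Success of the simulation]\label{lem:prob}
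With probability at least $0.9$, the instance is good, the simulator does not abort, and all $T+1$ queries are regular.
\end{lemma}
\begin{proof}
Columns contain a mark independently, each with probability at most $1/8$. So $\theta$ fails to be good with probability at most $K2^R8^{-R/2}\le0.01$.

Given the history, the number of cells newly opened in step 1 is dominated by a geometric variable of mean $8R$. Step 2 opens at most two cells per column. These two steps therefore open at most $10R$ cells per scan in expectation. There are at most $T+1+K$ scans. An abort requires these steps to open more than $R^2/16$ cells in each level. By Markov's inequality, its probability is at most
\[
\frac{10R(T+1+K)}{KR^2/16}=160\left(\frac{T+1}{R^3}+\frac1R\right)\le0.08 .
\]

When $w$ is answered at level $k$, the shifts $b_i$ with $i>k$ are unread. Given the history, each $\pi_i(s)$ with $i>k$ is thus uniform on $\FF_q$. The conditional expectation of $\sum_{i>k}\|u_i(w)\|_2^2$ is at most $\|w\|_2^2/(nq)=KR\kappa(w)^2/q$. The query $w=0$ is always regular. By Markov's inequality and a union bound, some answered query is irregular with probability at most
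\[
(T+1)\frac{400KR}{q\delta^2}\le\frac{1000R^{10}}q\le0.01.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the event of Lemma~\ref{lem:prob}, Lemma~\ref{lem:answers} and induction show that the simulated run is the true run on $f_\theta$. Lemmas~\ref{lem:smax}, \ref{lem:valid} and~\ref{lem:answers} then give
\[
f_\theta(\hat w)-f_\theta(w_\theta)\ge\left(-2\delta-5K\delta-\frac\delta2\right)+\left(\frac18+\frac\delta2\right)\ge\frac1{20}.
\]
Average over the internal randomness of the algorithm. Some good $\theta$ then has error at least $1/20$ with probability at least $0.9$. Dividing all $f_\theta$ and $L_\theta$ by $4800R^4=\cO(T^{4/3})$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Lemma~\ref{lem:epoch} shows that each epoch makes more progress than a step toward the center of its box would. Lemma~\ref{lem:outer} uses this surplus to bound the regret of the centers by the variation of $G_k$. Smoothness then cancels that variation, and Lemma~\ref{lem:noise} controls the noise.

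By convexity of $\cQ$, we have $r_k\in32\cQ$, so $\|r_k\|_L\le32D_L$. All iterates lie in a fixed bounded set, so the expectations below are finite. For $h\ge0$, define
\begin{align}\label{eq:chi}
\chi_h(x)=\sqrt{h^2+x^2}-h=\max_{|\zeta|\le1}\{\zeta x-h\psi(\zeta)\},\qquad\psi(\zeta)=1-\sqrt{1-\zeta^2}\in[0,1].
\end{align}
This function is nonincreasing in $h$. For $h>0$, the maximizer is $\chi_h'(x)=x/\sqrt{h^2+x^2}$, and $0\le\chi_h''\le1/h$.

Within epoch $k$, write $h=h_{k-1}$, $y=y_k$, $r=r_k$, and
\[
\nabla_s=k\nabla f(w_s),\quad n_s=g_s-\nabla_s,\quad
\bar G_k=\sum_{s=1}^R\alpha_s\nabla_s,\quad
\bar n_k=\sum_{s=1}^R\alpha_sn_s,\quad
\bar\zeta=\sum_{s=1}^R\alpha_s\zeta_s .
\]
Since $a_s=\alpha_1+\dots+\alpha_s$ and $a_R=1$, we have $G_k=\bar G_k+\bar n_k$ and $v_R=y-r\bar\zeta$.

\begin{lemma}[Inner regret]\label{lem:inner}
In every epoch, the following inequalities hold coordinate-wise:
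\begin{align}
\sum_{s=1}^R\alpha_sg_s\zeta_s&\ge\chi_h(G_k)+h\psi(\bar\zeta)-2b_R,\label{eq:inner}\\
b_R&\le5\Big(\sum_{s=1}^R\alpha_s^2(\nabla_s-\nabla_{s-1})^2\Big)^{1/2}
+320\,\chi_h\bigg(\frac1R\Big(\sum_{s=0}^Rn_s^2\Big)^{1/2}\bigg).\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
Fix a coordinate. Put $\beta_s=b_s-b_{s-1}$ and $\Phi_s=\chi_{a_sh+b_s}(\Theta_s)$. We have $\Theta_s=m_s+e_s$ and $\zeta_s=\chi'_{c_s}(m_s)$. The bounds on the derivatives of $\chi_{c_s}$, followed by \eqref{eq:chi}, give
\begin{align*}
\Phi_s\le\chi_{c_s}(\Theta_s)\le\chi_{c_s}(m_s)+\zeta_se_s+\beta_s
&=\zeta_s\Theta_s-c_s\psi(\zeta_s)+\beta_s\\
&\le\Phi_{s-1}+\alpha_s\big(g_s\zeta_s-h\psi(\zeta_s)\big)+\beta_s .
\end{align*}
Sum over $s$, and use $\Phi_0=0$, $\Phi_R\ge\chi_h(G_k)-b_R$ and convexity of $\psi$. This proves \eqref{eq:inner}.

Split $b_s=b_s'+b_s''$. Here $b'$ collects the increments from steps with $|\nabla_s-\nabla_{s-1}|\ge|n_s-n_{s-1}|$, and $b''$ collects the others. At a step of the first kind, $c_s\ge b'_{s-1}$ gives
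\[
(b'_s)^2-(b'_{s-1})^2=2b'_{s-1}\beta_s+\beta_s^2\le5e_s^2\le20\alpha_s^2(\nabla_s-\nabla_{s-1})^2 .
\]
At a step of the second kind, $c_s\ge a_s(h+b''_{s-1})$ and $\alpha_s^2/a_s\le4/R^2$ give
\[
(h+b''_s)^2-(h+b''_{s-1})^2\le5e_s^2/a_s\le80R^{-2}(n_s-n_{s-1})^2 .
\]
Sum both inequalities. To obtain \eqref{eq:b}, use $\sum_s(n_s-n_{s-1})^2\le4\sum_sn_s^2$ and $\chi_h(tx)\le t^2\chi_h(x)$ for $t\ge1$.
\end{proof}

Define $\Gamma_k=A_k(f(x_k)-f(w_*))$ and, with the points $w_s$ of epoch $k$, the nonnegative quantities
\[
P_k=\sum_{s=1}^R\alpha_s\big(A_{k-1}B(x_{k-1},w_s)+kB(w_*,w_s)\big),\qquad
P'_k=A_k\sum_{s=1}^R\alpha_sB(x_k,w_s).
\]

\begin{lemma}[Progress in one epoch]\label{lem:epoch}
For every $k$,
\[
\EE[\Gamma_k-\Gamma_{k-1}+P_k+P'_k]\le
\EE\Big[\ip{G_k}{y_k-w_*}-\ip{r_k}{\chi_{h_{k-1}}(G_k)}+C\ip{r_k}{\chi_{h_{k-1}}(\nu_k)}\Big]+\frac{CD_L^2}{R^2}.
\]
\end{lemma}
\begin{proof}
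Let $F(v)=A_kf((A_{k-1}x_{k-1}+kv)/A_k)$. Its tangent at $v_s$ is $\ell_s(v)=F(v_s)+\ip{\nabla_s}{v-v_s}$. Since $a_{s-1}(v_s-v_{s-1})=\alpha_s(z_s-v_s)$,
\[
a_sF(v_s)-a_{s-1}F(v_{s-1})=\alpha_s\ell_s(z_s)-a_{s-1}A_kB(w_{s-1},w_s).
\]
Put $E=A_k\sum_sa_{s-1}B(w_{s-1},w_s)$. Summing gives, for every $u$,
\begin{align}\label{eq:identity}
A_kf(x_k)=\sum_s\alpha_s\ell_s(u)+\sum_s\alpha_s\ip{\nabla_s}{z_s-u}-E .
\end{align}
We have $\ell_s(v_R)=A_k(f(x_k)-B(x_k,w_s))$. Also $k(w_*-v_s)=A_{k-1}(x_{k-1}-w_s)+k(w_*-w_s)$, so
\[
\ell_s(w_*)=A_{k-1}\big(f(x_{k-1})-B(x_{k-1},w_s)\big)+k\big(f(w_*)-B(w_*,w_s)\big).
\]
Adding \eqref{eq:identity} for $u=w_*$ and for $u=v_R$ yields
\[
\Gamma_k-\Gamma_{k-1}+P_k+P'_k=\ip{\bar G_k}{y-w_*}+\Big\langle r,\ \bar G_k\bar\zeta-2\sum_s\alpha_s\nabla_s\zeta_s\Big\rangle-2E .
\]
The vectors $y,r,\zeta_s$ are determined before $g_s$ is drawn. In expectation we may therefore replace $\bar G_k$ by $G_k$ in the first term, and $\nabla_s\zeta_s$ by $g_s\zeta_s$. For the remaining product, \eqref{eq:chi} gives
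\[
\bar G_k\bar\zeta=G_k\bar\zeta-\bar n_k\bar\zeta\le\chi_h(G_k)+\chi_h(\bar n_k)+2h\psi(\bar\zeta).
\]
When we apply \eqref{eq:inner}, the terms with $\psi$ cancel. The expectation is at most
\begin{align}\label{eq:mid}
\EE\Big[\ip{G_k}{y-w_*}-\ip r{\chi_h(G_k)}+\ip r{\chi_h(\bar n_k)+4b_R}-2E\Big].
\end{align}

Consider the first term of \eqref{eq:b}. For $s\ge2$, we have $\alpha_s^2\le8a_{s-1}/R^2$, and \eqref{eq:coco} gives $\|\nabla_s-\nabla_{s-1}\|_{L^{-1}}^2\le4A_kB(w_{s-1},w_s)$. For $s=1$, we have $\alpha_1\le1/R$ and $\|\nabla_1-\nabla_0\|_{L^{-1}}\le(k^2/A_k)\|r\|_L\le2\|r\|_L$. By Cauchy--Schwarz, this term and $-2E$ together contribute at most
\[
\frac{20\|r\|_L}R\sqrt{32E+4\|r\|_L^2}-2E\le\frac{C\|r\|_L^2}{R^2}\le\frac{CD_L^2}{R^2}.
\]

Finally, both $\chi_h(\bar n_k)$ and the $\chi_h$ term in \eqref{eq:b} are at most
\[
\Big(h^2+R^{-2}\sum_{s=0}^Rn_s^2+\bar n_k^2\Big)^{1/2}-h,
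\]
which is convex in $(n_0,\dots,n_R)$. The samples $g'_s$ are not used inside the epoch. Given the earlier epochs and $g_0,\dots,g_R$, the difference $g_s-g'_s$ thus has mean $n_s$. By Jensen's inequality, the last display is at most the conditional expectation of $\chi_h(\nu_k)$. Substituting these bounds into \eqref{eq:mid} proves the lemma.
\end{proof}

\begin{lemma}[Learning the boxes]\label{lem:outer}
Let $G_0=0$ and $U=\big(\epsilon^2+\sum_k\nu_k^2+\sum_k(G_k-G_{k-1})^2\big)^{1/2}$. On every sample path,
\[
\sum_{k=1}^K\Big(\ip{G_k}{y_k-w_*}-\ip{r_k}{\chi_{h_{k-1}}(G_k)}\Big)
\le\sum_{k=1}^K\ip{r_k}{\chi_{h_{k-1}}(\nu_k)}+CS(U)\log^{3/2}K .
\]
\end{lemma}
\begin{proof}
Fix a sign, and write $p_k=p_k^\pm$ and $\gamma_k=\mp G_k$. Fix $u\in\cQ$. Put $\hat p_k=p_k+\rho_k/K^2$, which is positive by Lemma~\ref{lem:geometry}. Let $\Phi_k=\KL_{h_k}(u,p_{k+1})$ and $\Phi_0=0$.

The projection $p_{k+1}$ is positive, because $\cQ$ contains a positive vector and $t\log t$ has derivative $-\infty$ at zero. Its first-order optimality condition shows that projecting does not increase $\KL_{h_k}(u,\cdot)$. For $|x|\le1$ we have $e^{x+x^2}\le1+x+6x^2$, since $e^t\le1+t+1.1t^2$ for $t\le2$. As $|\gamma_k|\le h_k$, it follows that
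\begin{align}
\Phi_k&\le\KL_{h_k}(u,\hat p_k)-\ip u{\gamma_k+G_k^2/h_k}+\ip{\hat p_k}{\gamma_k+6G_k^2/h_k}\notag\\
&\le\KL_{h_k}(u,\hat p_k)-\ip u{\gamma_k+G_k^2/h_k}+\ip{p_k}{\gamma_k+6G_k^2/h_k}+7S(h_k)/K^2.\label{eq:kl1}
\end{align}
Let $\Delta_1=h_1$ and $\Delta_k=h_k-h_{k-1}\ge0$ for $k\ge2$. Since $\hat p_k\ge p_k$,
\[
\KL_{h_k-\Delta_k}(u,\hat p_k)\le\Phi_{k-1}+\ip{h_k-\Delta_k}{\rho_k}/K^2 .
\]
Since $\hat p_k\ge\rho_k/K^2$, we have $u\log(u/\hat p_k)\le4u\log K+u^2/(K^2\rho_k)$. Lemma~\ref{lem:geometry}(ii) then gives
\[
\KL_{\Delta_k}(u,\hat p_k)\le4\ip{\Delta_k}u\log K+S(h_k)/K^2+\ip{\Delta_k}{\hat p_k}.
\]
Insert the last two bounds into \eqref{eq:kl1} and sum over $k$. Using $\Phi_K\ge0$ and $p_1=0$, we obtain
\begin{align}\label{eq:kl2}
\sum_k\ip u{\gamma_k+\frac{G_k^2}{h_k}}\le\sum_k\ip{p_k}{\gamma_k+\frac{6G_k^2}{h_k}+h_k-h_{k-1}}+4\ip u{h_K}\log K+\frac{9S(h_K)}K .
\end{align}

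The definition of $h_k$ gives
\[
h_k-h_{k-1}\le\chi_{h_{k-1}}(G_k)+\chi_{h_{k-1}}(\nu_k),\qquad
G_k^2/h_k\le(1+\sqrt2)\chi_{h_{k-1}}(G_k).
\]
So $6G_k^2/h_k+h_k-h_{k-1}\le16\chi_{h_{k-1}}(G_k)+\chi_{h_{k-1}}(\nu_k)$. Apply \eqref{eq:kl2} to $p^+$ with $u=\max\{w_*,0\}$ and to $p^-$ with $u=\max\{-w_*,0\}$, and add. The left side of the lemma is at most
\begin{align}\label{eq:kl3}
\sum_k\ip{r_k}{\chi_{h_{k-1}}(\nu_k)}+\Big\langle|w_*|,\ 4h_K\log K-\sum_k\frac{G_k^2}{h_K}\Big\rangle+\frac{18S(h_K)}K .
\end{align}

Work in one coordinate, and let $H=\max_k|G_k|$. Induction gives $h_K^2\le\epsilon^2+\sum_k\nu_k^2+H^2$, so $h_K\le U+H$. Since $H\le\sqrt KU$, the last term of \eqref{eq:kl3} is at most $36S(U)$. Moreover,
\[
H^2\le\sum_k|G_k^2-G_{k-1}^2|\le2U\Big(\sum_kG_k^2\Big)^{1/2}.
\]
If $H\ge U$, then $h_K\le2H$, and hence
\[
4h_K\log K-\sum_k\frac{G_k^2}{h_K}\le8H\log K-\frac{H^3}{8U^2}\le64U\log^{3/2}K .
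\]
The last step holds because the middle expression is positive only when $H\le8U\sqrt{\log K}$. If $H<U$, the same bound follows from $h_K\le2U$. As $|w_*|\in\cQ$, the second term of \eqref{eq:kl3} is at most $64S(U)\log^{3/2}K$.
\end{proof}

\begin{lemma}[Bound of the noise terms]\label{lem:noise}
Let $\tau=\sqrt8K\sigma/\sqrt{MR}$. Given the earlier epochs, $\nu_k^2$ has expectation at most $\tau^2$ and $\bar n_k^2$ has expectation at most $\tau^2/4$. Moreover,
\[
\EE\sum_{k=1}^K\ip{r_k}{\chi_{h_{k-1}}(\nu_k)}\le CS(\tau)\sqrt{K\log K}.
\]
\end{lemma}
\begin{proof}
The sequences $n_s$ and $g_s-g'_s$ are martingale differences, with conditional variances at most $K^2\sigma^2/M$ and $2K^2\sigma^2/M$. The first claims follow from $\sum_s\alpha_s^2\le2/R$ and $(R+1)/R^2\le2/R$.

Let $V_k=(\sum_{i\le k}\nu_i^2)^{1/2}$ and $\delta_k=V_k-V_{k-1}$. Since $h_{k-1}\ge V_{k-1}$, we have $\chi_{h_{k-1}}(\nu_k)\le\delta_k$. The inequalities $\delta_k\le\nu_k$ and $\delta_kV_k\le\nu_k^2$ imply
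\[
\sum_k\frac{\delta_k^2}{\nu_k^2+\tau^2}\le\sum_k\frac{\nu_k^2}{V_k^2+\tau^2}\le\log\left(1+\frac{V_K^2}{\tau^2}\right).
\]
Each coordinate of the right side has expectation at most $\log(1+K)$. Let $\rho$ maximize $\ip\tau\cdot$ on $\cQ$. By Cauchy--Schwarz,
\[
\EE\sum_k\ip{r_k}{\delta_k}\le
\bigg(\EE\sum_{k,j}\frac{r_{k,j}^2(\nu_{k,j}^2+\tau_j^2)}{\tau_j\rho_j}\bigg)^{1/2}
\big(S(\tau)\log(1+K)\big)^{1/2}.
\]
The vector $r_k\in32\cQ$ is determined before epoch $k$. By Lemma~\ref{lem:geometry}(ii), the expectation on the right is at most $2\cdot32^2KS(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Z=\sum_k(P_k+P'_k)$. Since $\Gamma_0=0$, Lemmas~\ref{lem:epoch}, \ref{lem:outer} and~\ref{lem:noise} give
\begin{align}\label{eq:total}
\EE[\Gamma_K+Z]\le C\left(\frac{KD_L^2}{R^2}+S(\tau)\sqrt{K\log K}+\EE[S(U)]\log^{3/2}K\right).
\end{align}
Put $\bar g_k=\bar G_k/k$. By \eqref{eq:coco}, Jensen's inequality and $\nabla f(w_*)=0$,
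\[
P_k\ge\frac{A_{k-1}}2\|\bar g_k-\nabla f(x_{k-1})\|_{L^{-1}}^2+\frac k2\|\bar g_k\|_{L^{-1}}^2,\qquad
P'_k\ge\frac{A_k}2\|\bar g_k-\nabla f(x_k)\|_{L^{-1}}^2 .
\]
Set $\bar G_0=\bar g_0=0$ and $P'_0=0$. Then
\[
\bar G_k-\bar G_{k-1}=\bar g_k+(k-1)\big(\bar g_k-\nabla f(x_{k-1})\big)+(k-1)\big(\nabla f(x_{k-1})-\bar g_{k-1}\big).
\]
Since $(k-1)^2\le2A_{k-1}$, we get $\|\bar G_k-\bar G_{k-1}\|_{L^{-1}}^2\le12(P_k+P'_{k-1})$.

Let $X=(\sum_k\nu_k^2+4\sum_k\bar n_k^2)^{1/2}$, so that $\EE X^2\le2K\tau^2$. The triangle inequality gives
\[
U\le\Big(\sum_k(\bar G_k-\bar G_{k-1})^2\Big)^{1/2}+X+\epsilon\mathbf 1 .
\]
By Lemma~\ref{lem:geometry} and $S(\mathbf 1)\le dD_\infty$,
\[
\EE S(U)\le D_L\,\EE\sqrt{12Z}+\sqrt{2K}S(\tau)+\epsilon\,dD_\infty .
\]
Insert this into \eqref{eq:total}, and cancel $Z$ using $a\sqrt Z-Z\le a^2/4$. Dividing by $A_K\ge K^2/2$ yields
\[
\EE[f(x_K)-f(w_*)]\le C\left(\frac{D_L^2}{KR^2}+\frac{D_L^2\log^3K}{K^2}+\frac{S(\sigma)\log^{3/2}K}{\sqrt{MKR}}+\frac{\epsilon\,dD_\infty\log^{3/2}K}{K^2}\right).
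\]
The algorithm uses $2(R+1)K\le T$ iterations. The chosen parameters satisfy $2\le K\le T$, $R\asymp T^{1/3}/\log T$ and $K\asymp T^{2/3}\log T$, which gives the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:projected}}\label{app:projected}

We use the same indexing by history. The set is now the convex hull of the minimizers, so a projected query is a mixture of guesses. With high probability, each query reveals only one more symbol of the instance.

\begin{proof}[Proof of Theorem~\ref{thm:projected}]
Let $K=T+1$ and $\delta=1/(10K)$, and let $q$ be a prime in $[200K^2,400K^2]$. Coordinates are indexed by $[K]\times\FF_q^3$, so $d=\cO(T^7)$. For $\theta\in\FF_q^K$, let $\pi_k^\theta(s)=\sum_{i<k}\theta_is^i$. Let $w_\theta$ be the indicator of
\[
\{(k,s,\pi_k^\theta(s),b):\ k\in[K],\ s\in\FF_q,\ b\ne\theta_k\},
\]
and let $\cW$ be the convex hull of all the $w_\theta$. Define
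\[
u_k^\theta(w)=\frac1q\sum_{s\in\FF_q}w_{(k,s,\pi_k^\theta(s),\theta_k)} .
\]
Distinct polynomials of degree at most $K$ agree at no more than $K$ points. Hence
\begin{align}\label{eq:cases}
u_k^\theta(w_{\theta'})\ \begin{cases}
=0&\text{if }\theta\text{ and }\theta'\text{ agree in positions }1,\dots,k,\\
=1&\text{if they first differ in position }k,\\
\in[0,K/q]&\text{if they differ before position }k.
\end{cases}
\end{align}
Let $H(u)$ equal $0$ for $u\le\delta$, $(u-\delta)^2/(2\delta)$ on $[\delta,2\delta]$, and $u-3\delta/2$ for $u\ge2\delta$. It is convex and $1/\delta$-smooth, and $H(u)\ge u-3\delta/2$ everywhere. Set
\[
f_\theta(w)=\sum_{k=1}^KH(u_k^\theta(w)).
\]
This function is convex and nonnegative, and it vanishes at $w_\theta$. It satisfies Assumption~\ref{asm:smooth} with $L_i=1/(q\delta)$ on the coordinates that appear in some $u_k^\theta$, and $L_i=1/d$ elsewhere. Since $\cW\subset[0,1]^d$, we have $(w_i-w_i')^2\le\min\{1,w_i+w'_i\}$ on $\cW$. By \eqref{eq:cases},
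\[
D_L^2\le1+\frac2\delta\left(1+\frac{K^2}q\right)\le22K .
\]

Draw $\theta$ uniformly and fix the internal randomness of the algorithm. Answer its $t$-th query $w^t$ with the value and gradient of $\sum_{k\le t}H(u_k^\theta(\cdot))$, and let $w^K$ be its output. We may assume that it returns points of $\cW$ on all histories, including inconsistent ones. In this simulation, $w^t$ depends only on $\theta_1,\dots,\theta_{t-1}$. Write $w^t$ as a convex combination of the $w_{\theta'}$, with weights that depend only on these symbols. Let $\beta_t$ be the total weight of those $\theta'$ that agree with $\theta$ in the first $t$ positions. Then $\EE\beta_t\le1/q$. With probability at least $1-2K/(q\delta)\ge0.9$, we have $\beta_t\le\delta/2$ for all $t\le K$.

On this event, \eqref{eq:cases} gives $u_k^\theta(w^t)\le\beta_t+K/q<\delta$ for all $k>t$. The omitted terms vanish near $w^t$, so the simulated run is the true run on $f_\theta$. Also by \eqref{eq:cases}, $\sum_ku_k^\theta(w^K)\ge1-\beta_K$. Therefore
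\[
f_\theta(w^K)\ge1-\frac\delta2-\frac{3K\delta}2\ge\frac12 .
\]
Averaging over the internal randomness gives one $\theta$ for which this holds with probability at least $0.9$. Dividing all $f_\theta$ and $L$ by $22K$ proves the theorem.
\end{proof}

\end{document}
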